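\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\St}{\mathbb{S}^2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pP}{\mathcal{P}}
\newcommand{\te}{\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\im}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}{Lemma}[subsection]
\newtheorem{cor}{Corollary}[subsection]
\numberwithin{equation}{section}

\title{\Large\bf Narrow-Band Super-Resolution on the Unit Sphere\\ Beyond the Square-Root Barrier}
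\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of an atomic measure on $\Sd$, $d\ge2$, by total variation minimization when only the moments of degrees $N-W<\ell\le N$ are known. We prove that a separation of order $W^{-1}(N/W)^{-\frac{d-1}{2d}-\eps}$, with $\eps=\eps(d)>0$, guarantees exact recovery for all positions and all complex amplitudes. On $\St$, the $4N$ moments of two consecutive degrees thus recover every separated configuration of up to about $N^{1/2+2\eps}$ atoms. This passes the square-root barrier, which is impossible for dual certificates that depend linearly on the signs. Our certificate is built from Gaussian beams and rests on cancellation in exponential sums over arbitrary separated sets. The same gain holds for single-frequency far-field data in $\R^d$.
\end{abstract}

\newpage
\tableofcontents

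\section{Introduction}

Point sources on a sphere model stars in astronomy, fibre directions in diffusion imaging and incident waves in acoustics. The \textit{super-resolution problem} asks to find such a signal, an atomic measure $\mu^\star$, from finitely many of its moments with respect to spherical harmonics. One usually assumes that all degrees up to a cut-off $N$ have been measured. Many instruments, however, respond only to a band of frequencies, and in a monochromatic experiment this band shrinks to a single frequency.

Recovery by minimizing the \textit{total variation} goes back to de Castro and Gamboa \cite{DG} and to Cand\`es and Fernandez-Granda \cite{CF}. Its success is proved by means of a \textit{dual certificate}, a function in the span of the measurements that interpolates the signs of $\mu^\star$ and has modulus less than one elsewhere. For low-pass data, certificates have been constructed at separation of order $1/N$ on the torus \cite{CF,FG}, on the rotation group \cite{FS} and on $\St$ \cite{BDF}. Filbir, Schr\"oder and Veselovska \cite{FSV} obtained the explicit separation $19.2\pi/N$ on $\St$ by Hermite interpolation with the Jackson kernel. Nonnegative measures on $\Sd$ are treated in \cite{KMO}.

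The constructions for signed measures attach a localized kernel to each atom and add up the absolute values of the tails. Cumulative coherence is used in the same way in array imaging \cite{BK} and for general kernels \cite{BLPF}. A band of $W$ degrees contains no well localized kernel: up to distance $1/W$, the reproducing kernel decays only like $(N\te)^{-(d-1)/2}$. Adding the tails then requires the separation
\begin{equation}\label{coherence}
C\,W^{-1}(N/W)^{-\frac{d-1}{2d}}.
\end{equation}
For bounded $W$ this allows about $\sqrt m$ atoms from $m$ moments, which is the \textit{square-root barrier} of sparse recovery. That barrier has been passed for random signals \cite{Tropp,KDB}, and for specially designed matrices by Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} and recently by K\"ummerle and Mixon \cite{KM}. In super-resolution the measurements are prescribed, and a guarantee in terms of separation must hold for every configuration. We know of no such guarantee below \eqref{coherence}.

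In this work we show that the barrier can be passed by a power. For every $d\ge2$ there is $\eps>0$ such that, for all $2\le W\le N$, total variation minimization recovers every complex atomic measure on $\Sd$ with separation at least
\begin{equation}\label{main_sep}
C\,W^{-1}(N/W)^{-\frac{d-1}{2d}-\eps}
\end{equation}
from its moments of degrees $N-W<\ell\le N$ (Theorem~\ref{main} and Corollary~\ref{recovery}). For $W=N$ this is the order $1/N$ of \cite{BDF,FSV}, without an explicit constant. For $W=2$ it lies beyond every certificate that is linear in the signs, whatever kernels are used (Lemma~\ref{linear}). In the flat limit it gives the same gain for the single-frequency inverse source problem (Corollary~\ref{helmholtz}).

Our $\eps$ is effective but very small, and we do not determine the best exponent. We show that it is at most $1/2$ in every dimension. On $\St$ it therefore lies in $(1/4,1/2]$, and any value above $1/3$ would improve the exponent of Bambah and Chowla \cite{BC} for gaps between sums of two squares.

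The proof has two parts. Suitable signs can make the kernel tails add up in phase at some points, which we call \textit{focal points}. We first show that these form a small set, for arbitrary separated sources and without any arithmetic structure. This part follows the spirit of Vinogradov's method for exponential sums \cite[Chapter~8]{IK}. In place of a mean value theorem we use a multiscale Johnson bound, similar to those in the list decoding of polynomial codes \cite{GKZ}. We then write each kernel as a superposition of Gaussian beams and switch off the beams that pass through the focal set. The resulting certificate depends on the signs in a nonlinear way.

Section~2 collects the tools on the sphere and states the problem. Section~3 contains the localization results, and Section~4 the construction of the certificate. Section~5 treats the flat limit and the upper bound for the exponent. Three auxiliary lemmas are proved in the appendices.

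\section{Unit Sphere and Narrow-Band Super-Resolution}

Throughout, $d\ge2$ is fixed and $p=(d-1)/2$. Unless stated otherwise, the positive constants $c$, $C$ and the implied constants depend only on $d$.

\subsection{Analysis on the Sphere}

Let $\sigma$ be the normalized surface measure on $\Sd\subset\R^{d+1}$, let $\te(x,y)$ be the geodesic distance, and let $B(z,t)$ be the closed cap of radius $t$. We also use
\[
s(x,y)=\sin\te(x,y)=|x\wedge y|,\qquad B_s(z,t)=\{y\in\Sd: s(y,z)\le t\}.
\]
The function $s$ is a metric once antipodal points are identified. A \textit{plane} is a two-dimensional linear subspace. The Euclidean distance from $z$ to the plane spanned by $x$ and $y$ is $|x\wedge y\wedge z|/s(x,y)$. We write $S_x$ for the sphere of unit tangent vectors at $x$, with normalized measure $\dx e$.

For $a<b$ let $A_{ab}$ be the standard skew-symmetric matrix that generates the rotations of the $(a,b)$ coordinate plane, and put $D_{ab}f(y)=\frac{\dx}{\dx t}f(\e^{tA_{ab}}y)|_{t=0}$. These vector fields replace a tangent frame, since every tangent vector $v$ at $x$ satisfies
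\begin{equation}\label{frame}
v=\sum_{a<b}\lr{v,A_{ab}x}A_{ab}x .
\end{equation}

\subsection{Spherical Harmonics}

The following facts can be found in \cite{AH,Sz}. Let $H_\ell$ be the space of complex spherical harmonics of degree $\ell$, and put
\[
\Pi_N=\bigoplus_{\ell\le N}H_\ell,\qquad V_{N,W}=\bigoplus_{N-W<\ell\le N}H_\ell .
\]
The product of an element of $\Pi_m$ and an element of $H_\ell$ contains only degrees between $\ell-m$ and $\ell+m$. By Bernstein's inequality, the $j$-th derivative of $f\in\Pi_N$ along a unit speed geodesic is at most $N^j\|f\|_\infty$, and $\|D_{ab}f\|_\infty\le N\|f\|_\infty$.

Let $P_\ell$ be the Gegenbauer polynomial of $\Sd$ with $P_\ell(1)=1$, so that $P_\ell'(1)=\ell(\ell+d-1)/d$. For $e\in S_x$, the \textit{Gaussian beam} $y\mapsto\lr{y,x+\im e}^\ell$ belongs to $H_\ell$ and has modulus at most one. Here $\lr{\cdot,\cdot}$ is bilinear. Laplace's formula reads
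\begin{equation}\label{laplace}
P_\ell(\lr{x,y})=\int_{S_x}\lr{y,x+\im e}^\ell\,\dx e .
\end{equation}
For $\ell\sin\te\ge1$ we have \cite[Theorem~8.21.13]{Sz}
\begin{equation}\label{darboux}
P_\ell(\cos\te)=\frac{c_\ell}{\sin^p\te}\Big(\cos\big((\ell+p)\te-\tfrac{p\pi}2\big)+O\big(\tfrac1{\ell\sin\te}\big)\Big),\qquad c_\ell\asymp\ell^{-p}.
\end{equation}
In particular, $|P_\ell(\cos\te)|\le C(\ell\sin\te)^{-p}$. For $0\le\te\le\pi/2$ and $N\ge1$,
\begin{equation}\label{peak}
|P_N(\cos\te)|\le1-c\min\{1,N\te\}^2 .
\end{equation}
This follows from Taylor's formula for small $N\te$, from \eqref{darboux} for large $N\te$, and from the Mehler--Heine formula in between. Finally, \eqref{laplace} and \eqref{darboux} give, for $W\le N/2$, $N-W<\ell\le N$ and $\te\le\pi/2$,
\begin{equation}\label{compare}
|P_\ell(\cos\te)-P_N(\cos\te)|\le C\min\{W\te,(N\te)^{-1/2}\}\le C(W/N)^{1/3}.
\end{equation}

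\subsection{Super-Resolution from a Band of Degrees}

Let $\mu^\star=\sum_{x\in X}c_x\delta_x$, with $X\subset\Sd$ finite and $c_x\in\C\setminus\{0\}$. Let $\pP$ be the orthogonal projection onto $V_{N,W}$, extended to measures. We consider the problem
\begin{equation}\label{RP}\tag{RP}
\min_\mu\|\mu\|_{\TV}\quad\text{subject to}\quad\pP\mu=\pP\mu^\star,
\end{equation}
where $\mu$ ranges over all complex Borel measures on $\Sd$. We assume $W\ge2$, since a single degree cannot distinguish $\delta_x$ from $(-1)^N\delta_{-x}$. A dual certificate for unimodular signs $(u_x)_{x\in X}$ is a function $q\in V_{N,W}$ with
\[
q(x)=u_x\quad(x\in X),\qquad |q(y)|<1\quad(y\notin X).
\]

The certificates in \cite{CF,BDF,FSV} solve a linear system whose right-hand side consists of the signs. The next lemma shows that such a construction stops at the square root of $\dim V_{N,2}\asymp N^{2p}$. The $L^1$ bound in its proof is the spherical case of an inequality of Sogge and Zelditch \cite{SZ}.

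\begin{lem}\label{linear}
Suppose there are $q_x\in V_{N,2}$ such that $\sum_xu_xq_x$ is a dual certificate for every $u\in\{-1,1\}^X$. Then $\#X\le CN^p$.
\end{lem}

\begin{proof}
We may take real parts. Then $q_x(x)=1$ and $\sum_x|q_x|\le1$ on $\Sd$. For $f\in H_\ell$, the Funk--Hecke formula gives
\[
f(x)\int|P_\ell(\lr{x,y})|\,\dx\sigma(y)=\int f(y)\operatorname{sgn}P_\ell(\lr{x,y})\,\dx\sigma(y).
\]
With \eqref{darboux} we get $|f(x)|\le C\ell^p\|f\|_{L^1}$. Applied to the even and odd parts of $q_x$, this yields $\|q_x\|_{L^1}\ge cN^{-p}$. Now sum over $x$.
\end{proof}

\section{Localized Spherical Harmonics}

In this section we construct a function in the band that agrees with $u_xP_N(\lr{x,\cdot})$ near each $x\in X$ and vanishes elsewhere, up to a small uniform error. We begin with a single degree $n$ and with points in a ball.

The following setting is in force up to and including Lemma~\ref{local}. Let $0<r\le1$, assume that $R=nr$ is sufficiently large, and put
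\[
\B=B_s(z_0,r),\qquad K=R^{(p+\gamma)/d},\qquad \lambda=n+p .
\]
The small constant $\gamma>0$ is fixed in \eqref{constants} below. In particular $R^{1/4}\le K\le R^{1/2}/2$. Let $X\subset\B$ satisfy $s(x,x')\ge r/K$ for $x\ne x'$, and let $|u_x|\le1$. Comparing volumes, we find for $t\ge1/(2K)$, any point $y$ and any plane $\Lambda$ that
\begin{equation}\label{count}
\#\big(X\cap B_s(y,tr)\big)\le C(tK)^d,\qquad \#\{x\in X:\dist(x,\Lambda)\le tr\}\le CtK^d .
\end{equation}

Put $\psi(t)=(1,rt)/|(1,rt)|$ for $t\in\R^d$. A bounded number of rotated copies of $\psi([0,1)^d)$ cover $\B$, and our goal, Lemma~\ref{local}, is additive in $u$. We may therefore assume that $u$ is real and that $X$ is a nonempty subset of $\psi([0,1)^d)$. The parameters of the points of $X$ are then $1/K$-separated, and $s(y,\psi(0))\le Cr$ on $\B$.

\subsection{Exponential Sums over Separated Sets}

The first lemma says that weights on a separated set can correlate with only few polynomial phases. For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its nonconstant coefficients.

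\begin{lem}\label{list}
Put $\kappa=\binom{d+9}{d}$. For every $D\ge1$ there is $C_1=C_1(d,D)$ with the following property. Let $R\ge C_1$, $L\ge R^{1/5}$ and $0<b\le1$. Let $T\subset[0,1)^d$ be $1/L$-separated, and let $|v_t|\le1$ for $t\in T$. Let $\F$ be a set of real polynomials of degree at most $D$ such that $\|P-P'\|\ge1$ for distinct $P,P'\in\F$, and
\[
\|P\|\le R,\qquad \Big|L^{-d}\sum_{t\in T}v_t\e^{\im P(t)}\Big|\ge b\qquad(P\in\F).
\]
Then $\#\F\le C_1b^{-C_1}R^\kappa$.
\end{lem}

It is essential that $\kappa$ does not depend on $D$. The second lemma says that the gradients of distance functions with different centres are linearly independent in a quantitative sense. We write $\osc$ for the supremum minus the infimum.

\begin{lem}\label{indep}
Let $0<\tau\le1$, and let $Q$ be the image under $\psi$ of a cube of side $\tau^3$ in $[0,1]^d$. Let $y_1,\dots,y_k\in\B$ satisfy $\pm y_j\notin Q$ and $s(y_i,y_j)\ge\tau r/2$ for $i\ne j$. Then, for real vectors $v_j\perp y_j$ and with $E=k2^k$,
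\[
\osc_{x\in Q}\sum_{j=1}^k\frac{\lr{x,v_j}}{s(x,y_j)}\ge c(d,k)\,\tau^{4E}\max_j|v_j| .
\]
\end{lem}

These lemmas are proved in Appendices~\ref{app_list} and~\ref{app_indep}. We now fix, in this order, constants that depend only on $d$:
\begin{equation}\label{constants}
\begin{gathered}
k=100(\kappa+1),\quad E=k2^k,\quad A=4E+2,\quad \eta=\frac1{100Ad},\\
D=\frac1\eta,\qquad \gamma=\frac{\eta}{10k(d+1)(C_1(d,D)+1)} .
\end{gathered}
\end{equation}
We use the scales
\[
\rho=R^{-1/16},\qquad \tau=1/\lceil R^\eta\rceil,\qquad \omega=R^{-2\gamma},\qquad \beta=\omega^{p+1}.
\]
They satisfy $\rho\le\tau^A$, $\tau^{1/4}\le\omega^2$ and $\beta^{k(C_1+1)}=R^{-\eta/10}$.

Divide $[0,1)^d$ into cubes of side $\tau^3$. Their images under $\psi$ are called \textit{cells}, and $x_Q$ is the centre of the cell $Q$. Define
\[
S_Q(y)=K^{-d}\sum_{x\in X\cap Q}u_x\e^{\im\lambda\te(x,y)},\qquad
S(y)=\sum_{Q:\ s(x_Q,y)\ge\tau r}|S_Q(y)| .
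\]
The trivial bound is $S\le C$. The \textit{focal set} is $Y=\{y\in\B:S(y)\ge\beta\}$.

\begin{thm}\label{focal}
The focal set is covered by finitely many balls $B_s(z_i,\rho_ir)$ with $z_i\in\B$ and $\rho_i\ge\rho$, such that
\begin{equation}\label{content}
\sum_i\rho_i^{1/2}\le\tau^{1/4}
\end{equation}
and, for all $y\in\B$ and $t>0$,
\begin{equation}\label{noncon}
\sum_{i:\ \rho_i\le t,\ s(y,z_i)\le tr}\rho_i^{1/2}\le(2t)^{1/2}.
\end{equation}
\end{thm}

\begin{proof}
It is enough to achieve \eqref{content}. Indeed, if \eqref{noncon} fails, we replace the balls in that sum by $B_s(y,2tr)$. This lowers both the sum in \eqref{content} and the number of balls, so the process terminates.

Let $Y_0$ be a maximal $\rho r$-separated subset of $Y$ in the geodesic distance. Cover $\B$ by $C\tau^{-Ad}$ caps of radius $\tau^Ar$ with centres in $\B$. Call a cap \textit{rich} if it contains at least $R^{1/100}$ points of $Y_0$. Choose a maximal family of rich caps whose centres are $\tau r$-separated with respect to $s$, and let $m$ be its size. Then $Y$ is covered by $m$ balls of radius $3\tau r$, together with the balls of radius $\rho r$ around the points of $Y_0$ in caps that are not rich. For this cover,
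\[
\sum_i\rho_i^{1/2}\le m(3\tau)^{1/2}+C\tau^{-Ad}R^{1/100-1/32}\le m(3\tau)^{1/2}+\tau .
\]
So \eqref{content} holds if $m\le\tau^{-1/5}$. We assume $m>\tau^{-1/5}$ and derive a contradiction.

\textit{Step 1: many correlating phases.} Let $Y_j$ be the part of $Y_0$ in the $j$-th chosen cap. For $y\in Y_j$ write $S(y)=\sum_Qc_{Q,y}S_Q(y)$, where $|c_{Q,y}|\le1$ and $c_{Q,y}=0$ if $s(x_Q,y)<\tau r$. Put
\[
F_j(x)=\frac1{\#Y_j}\sum_{y\in Y_j}c_{Q,y}\,\e^{\im\lambda\te(x,y)},\qquad x\in X\cap Q .
\]
Then $|F_j|\le1$ and $K^{-d}\sum_x|F_j(x)|\ge\beta$. Since $\#X\le CK^d$, H\"older's inequality gives
\[
K^{-d}\sum_{x\in X}\Big(\frac1m\sum_{j=1}^m|F_j(x)|\Big)^k\ge c\beta^k .
\]
When the power is expanded, the terms with a repeated index contribute at most $C/m$, which is $o(\beta^k)$. Hence there are $k$ distinct indices, which we rename $1,\dots,k$, and a cell $Q$ such that
\[
L^{-d}\sum_{x\in X\cap Q}\prod_{j=1}^k|F_j(x)|\ge c\beta^k,\qquad L=\tau^3K\ge R^{1/5}.
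\]
None of these $F_j$ vanishes identically on $X\cap Q$. Therefore $s(x,y)\ge\tau r/2$ for all $x\in Q$ and all $y$ in these $k$ caps.

Write $\prod_j|F_j(x)|=v_x\prod_jF_j(x)$ with $|v_x|=1$, and expand the product. For $\mathbf y\in Y_1\times\dots\times Y_k$ put $\Phi_{\mathbf y}(x)=\lambda\sum_j\te(x,y_j)$. The quantities
\begin{equation}\label{corr}
\Big|L^{-d}\sum_{x\in X\cap Q}v_x\e^{\im\Phi_{\mathbf y}(x)}\Big|
\end{equation}
are bounded by $C$, and their mean over $\mathbf y$ is at least $c\beta^k$. So \eqref{corr} is at least $c\beta^k$ for at least $c\beta^kR^{k/100}=c\beta^kR^{\kappa+1}$ tuples $\mathbf y$.

\textit{Step 2: the phases are far apart.} Let $\mathbf y\ne\mathbf y'$. Write $y_j'=\exp_{y_j}v_j$ and $h=\max_j|v_j|$, so that $\rho r\le h\le2\tau^Ar$. For $x\in Q$, Taylor's formula gives
\[
\te(x,y_j')-\te(x,y_j)=-\frac{\lr{x,v_j}}{s(x,y_j)}+O\Big(\frac{h^2}{\tau r}\Big).
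\]
The error is $O(\tau^{4E+1}h)$. By Lemma~\ref{indep},
\[
\osc_Q(\Phi_{\mathbf y}-\Phi_{\mathbf y'})\ge c\lambda\tau^{4E}h\ge cR\rho\tau^{4E}\ge R^{1/2}.
\]

\textit{Step 3: passage to polynomials.} The derivatives of order $j\ge1$ of $\te(\cdot,y)$ are bounded by $C_js(\cdot,y)^{1-j}$. Parametrize $Q$ by the unit cube, using $\psi$ and a dilation by $\tau^3$. The points of $X\cap Q$ become $1/L$-separated, and the derivatives of order $j\ge1$ of $\Phi_{\mathbf y}$ are bounded by $C_jR\tau^{1+2j}$. The Taylor polynomial $P_{\mathbf y}$ of degree $D$ thus satisfies
\[
\|P_{\mathbf y}\|\le R,\qquad |\Phi_{\mathbf y}-P_{\mathbf y}|\le CR\tau^{2D}\le C/R .
\]
On the unit cube $\osc P\le\|P\|$, so Step 2 gives $\|P_{\mathbf y}-P_{\mathbf y'}\|\ge1$. Lemma~\ref{list} with $b=c\beta^k$ now yields
\[
c\beta^kR^{\kappa+1}\le C\beta^{-kC_1}R^\kappa .
\]
This says $R\le CR^{\eta/10}$, which is false for large $R$.
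\end{proof}

\subsection{Removal of the Focal Set}

We now insert a weight into \eqref{laplace}. Far from $x$, the weighted kernel sees only the weight of the beam that runs through the point of observation.

\begin{lem}\label{beam}
Let $w:S_x\to[0,1]$ be even and Lipschitz with constant $2/\rho$. Let $\widetilde w$ be its convolution with a smooth nonnegative zonal bump of radius $\rho^2$ and mass one, and put
\[
k_x(y)=\int_{S_x}\widetilde w(e)\lr{y,x+\im e}^n\,\dx e .
\]
If $y=\cos\te\,x+\sin\te\,e_0$ with $e_0\in S_x$ and $n\sin\te\ge R^{1/2}$, then
\[
|k_x(y)-w(e_0)P_n(\lr{x,y})|\le C\rho\,(n\sin\te)^{-p}.
\]
\end{lem}

The proof is in Appendix~\ref{app_beam}.

\begin{lem}\label{local}
There is $f\in H_n$ such that
\[
\Big|f(y)-\sum_{x\in X:\ s(x,y)<r/(2K)}u_xP_n(\lr{x,y})\Big|\le CR^{-\gamma}\qquad(y\in\B).
\]
Moreover, $|f(y)|\le CR^{-p}\,\#X$ for all $y\in\Sd$ with $s(y,X)\ge r/2$.
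\end{lem}

\begin{proof}
We first record a bound for sparse subsets. Let $X'\subset X$ with $\#X'\le tK^d$ and $t\le C$. Summing over dyadic shells by \eqref{count} where $s(x,y)\le t^{1/d}r$, and trivially elsewhere, we get
\begin{equation}\label{sum}
\sum_{x\in X':\ s(x,y)\ge r/(2K)}(n\,s(x,y))^{-p}\le CR^{-p}K^dt^{1-p/d}\le CR^\gamma t^{1/2}.
\end{equation}
We call $X'$ \textit{negligible} if $\#X'\le C\omega^2K^d$. In that case the sum is $O(R^{-\gamma})$.

\textit{Step 1: the construction.} Take the cover of Theorem~\ref{focal}. Let $\chi$ be $0$ on $[0,1]$, equal to $1$ on $[2,\infty)$, and linear in between. For $y\ne\pm x$ let $\Lambda$ be the plane spanned by $x$ and $y$, and put
\[
w(x,y)=\min_i\chi\Big(\frac{\dist(z_i,\Lambda)}{\rho_ir}\Big),
\]
where an empty minimum is $1$. Then $w(x,y)=0$ for $y\in Y$. For $e\in S_x$ the distance in question is $|x\wedge e\wedge z_i|$. It is Lipschitz in $e$ with constant $s(x,z_i)\le2r$, so $w(x,\cdot)$ is a weight as in Lemma~\ref{beam}.

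Call $x\in X$ \textit{exceptional} if $s(x,z_i)\le\rho_i^{1/2}r$ for some $i$. By \eqref{count} and \eqref{content}, the exceptional points form a negligible set. For them put $k_x=P_n(\lr{x,\cdot})$. For the other points let $k_x$ be the kernel of Lemma~\ref{beam} with the weight $w(x,\cdot)$. For such a point, the directions $e$ with $|x\wedge e\wedge z_i|<2\rho_ir$ have measure at most $C\rho_i^{1/2}$. Hence, in both cases,
\begin{equation}\label{near}
\|k_x-P_n(\lr{x,\cdot})\|_\infty\le C\tau^{1/4}.
\end{equation}
Put $f=\sum_xu_xk_x\in H_n$. The last assertion of the lemma follows from Lemma~\ref{beam} and \eqref{darboux}.

Fix $y\in\B$. At most one $x$ has $s(x,y)<r/(2K)$, and \eqref{near} takes care of it. All other points satisfy $n\,s(x,y)\ge R^{1/2}$. By Lemma~\ref{beam} and \eqref{sum}, their contribution to $f(y)$ is
\begin{equation}\label{far}
\sum_{x:\ s(x,y)\ge r/(2K)}u_x\,w(x,y)P_n(\lr{x,y})+O(R^{-\gamma}).
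\end{equation}
For $y\in Y$ this sum vanishes. It remains to bound it when $S(y)<\beta$.

\textit{Step 2: small shadows.} Let $I$ be the set of indices with $\rho_ir\ge\tau s(y,z_i)$. Define $w_I$ like $w$, but with the minimum over $I$ only. For $i\notin I$ put $t_i=\rho_ir/s(y,z_i)$, so that $\rho/2\le t_i<\tau$. If $w(x,y)\ne w_I(x,y)$, then $|x\wedge y\wedge z_i|\le2\rho_ir\,s(x,y)\le4\rho_ir^2$ for some $i\notin I$. Thus $x$ lies within $4t_ir$ of the plane spanned by $y$ and $z_i$. By \eqref{count}, there are at most $CK^d\sum_{i\notin I}t_i$ such points.

Group the indices $i\notin I$ by the dyadic size of $s(y,z_i)/r\in[\rho,2]$. By \eqref{noncon}, each group has $\sum t_i^{1/2}\le2$. Hence $\sum_{i\notin I}t_i\le C\tau^{1/2}\log R$, and these points are negligible. So we may replace $w$ by $w_I$ in \eqref{far}. We may also discard the cells with $s(x_Q,y)<\omega r$, since their points are negligible by \eqref{count}.

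\textit{Step 3: cancellation.} As a function of the unit tangent vector at $y$ that points to $x$, the weight $w_I(x,y)$ is Lipschitz with constant $\max_{i\in I}s(y,z_i)/(\rho_ir)\le1/\tau$. On a remaining cell this vector varies by at most $C\tau^3/\omega\le C\tau^2$, and the relative variation of $s(x,y)$ obeys the same bound. By \eqref{darboux}, for $x\in Q$,
\[
w_I(x,y)P_n(\lr{x,y})=a_Q\cos\big(\lambda\te(x,y)-\tfrac{p\pi}2\big)+O\big(\tau(n\,s(x,y))^{-p}\big).
\]
Here $a_Q=c_nw_I(x_Q,y)s(x_Q,y)^{-p}$, so $|a_Q|\le C(R\omega)^{-p}$. Since $u$ is real, the remaining cells contribute at most
\[
C(R\omega)^{-p}K^dS(y)+C\tau R^\gamma\le CR^\gamma(\omega^{-p}\beta+\tau)\le CR^{-\gamma}.\qedhere
\]
\end{proof}

Enlarging the ball slightly makes the estimate global. Put $\eps_0=\gamma/(8d^2)$.

\begin{thm}\label{single}
Let $0<r\le1$, $R=nr\ge C$ and $h=rR^{-p/d-\eps_0}$. Let $X\subset B_s(z_0,r)$ satisfy $s(x,x')\ge2h$ for $x\ne x'$. For all complex $u$ with $|u_x|\le1$ there is $f\in H_n$ such that
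\[
\Big|f(y)-\sum_{x\in X:\ s(x,y)<h}u_xP_n(\lr{x,y})\Big|\le CR^{-\eps_0}\qquad(y\in\Sd).
\]
\end{thm}

\begin{proof}
Put $\xi=\gamma/(2d)=4d\eps_0$. We apply Lemma~\ref{local} with $r'=\min\{1,rR^\xi\}$ and the corresponding $R'\ge R$ and $K'$. This is allowed because $r'/K'\le rR^{-p/d-\xi}\le h$. On $B_s(z_0,r')$ the sums in the two statements differ by at most one term. That term has $n\,s(x,y)\ge R^{1/2}$ and is therefore $O(R^{-1/4})$.

If $y$ lies outside this ball, then $r'=rR^\xi$ and $s(y,X)\ge r'/2$. The sum is empty, and $|f(y)|\le CR^{-p(1+\xi)}R^{p+d\eps_0}\le CR^{-\eps_0}$.
\end{proof}

\subsection{From One Degree to a Band}

We glue these harmonics together with a Jackson kernel. From now on
\[
\eps=\eps_0/3,\qquad a=\frac{d-1}{2d}+\eps<\frac12 .
\]

\begin{thm}\label{band}
Let $W\ge2$, $R=N/W\ge C$ and $\Delta=W^{-1}R^{-a}$. Let $X\subset\Sd$ satisfy $\te(x,x')\ge\Delta$ for $x\ne x'$, and let $|u_x|\le1$. Define
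\[
Tu(y)=\sum_{x\in X:\ \te(x,y)<\Delta/2}u_xP_N(\lr{x,y}).
\]
Then there is $f\in V_{N,W}$ with $\|f-Tu\|_\infty\le CR^{-\eps}$.
\end{thm}

\begin{proof}
By additivity we may assume that $X$ lies in a cap of radius $\pi/4$. Then $s(x,x')\ge\Delta/2$ for $x\ne x'$. Put
\[
m=\lfloor(W-2)/2\rfloor,\qquad n=N-m,\qquad r=\min\{1,R^\eps/W\}.
\]
For $\ell\in\{n-1,n\}$ we have $\ell r\ge R/2$. The radius $h_\ell=r(\ell r)^{-p/d-\eps_0}$ therefore satisfies $cR^{1/2}/N\le h_\ell\le\min\{\Delta/8,r/2\}$. For $z\in\Sd$ apply Theorem~\ref{single} to $X\cap B_s(z,r)$ with both degrees. Let $f_z\in H_{n-1}\oplus H_n$ be the mean of the two results, so that $\|f_z\|_\infty\le2$. We claim that
\begin{equation}\label{patch}
|f_z(y)-Tu(y)|\le CR^{-\eps}\qquad\text{if $s(y,z)\le r/2$ or $r=1$}.
\end{equation}

For such $y$, the two sums from Theorem~\ref{single} may be taken over all of $X$. Each of them, and also $Tu(y)$, has at most one term. A term with $s(x,y)\ge\min_\ell h_\ell$ is $O(R^{-1/4})$ by \eqref{darboux}. Otherwise $y$ is close to $x$ or to $-x$. In the first case, $\frac12(P_{n-1}+P_n)$ differs from $P_N$ by $O(R^{-1/3})$, by \eqref{compare}. In the second case $x$ does not occur in $Tu(y)$, and $\frac12(P_{n-1}+P_n)$ is $O(R^{-1/3})$ by parity and \eqref{compare}. This proves \eqref{patch}.

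If $r=1$ we are done. Otherwise $W>R^\eps$ is large. Put $j=\lfloor m/d\rfloor+1$, and let $J(y,z)$ be the kernel $(\sin(j\te/2)/\sin(\te/2))^{2d}$, with $\te=\te(y,z)$, normalized to have integral one. It belongs to $\Pi_m$ in each variable, and its mass on $\{\te>t\}$ is at most $C(Wt)^{-d}$. Let $z\mapsto z'$ be a measurable map with finite range such that $\te(z,z')\le r/4$, and put
\[
f(y)=\int J(y,z)f_{z'}(y)\,\dx\sigma(z).
\]
The degrees in $f$ lie between $N-2m-1$ and $N$, so $f\in V_{N,W}$. By \eqref{patch}, $\|f-Tu\|_\infty\le CR^{-\eps}+C(Wr)^{-d}\le CR^{-\eps}$.
\end{proof}

\section{Dual Certificate on the Sphere}

\subsection{Solution of the Interpolation Problem}

A small correction turns the functions of Section~3 into exact Hermite interpolants.

\begin{lem}\label{hermite}
Let $V\subset\Pi_N$ be a rotation invariant subspace, let $X$ be finite, and let $\zeta>0$ be sufficiently small in terms of $d$. Suppose that for every $u$ with $|u_x|\le1$ there is $f_u\in V$ with $\|f_u\|_\infty\le2$ and
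\[
|f_u-u_xP_N(\lr{x,\cdot})|\le\zeta\quad\text{on }B(x,2/N),\qquad x\in X .
\]
Then for every such $u$ there is $q\in V$ with $\|q-f_u\|_\infty\le C\zeta^{1/3}$ and
\[
q(x)=u_x,\qquad |q(y)|\le1-cN^2\te(x,y)^2\qquad(x\in X,\ y\in B(x,1/N)).
\]
\end{lem}

\begin{proof}
Put $F=f_u-u_xP_N(\lr{x,\cdot})$. Its third derivatives along geodesics are at most $3N^3$. Taylor's formula with step $\zeta^{1/3}/N$ gives
\begin{equation}\label{jets}
|\nabla^jF|\le C\zeta^{1/3}N^j\quad\text{on }B(x,1/N),\qquad j=0,1,2 .
\end{equation}

Consider data $(\alpha_x,v_x)_{x\in X}$, where $\alpha_x\in\C$ and $v_x$ is a complex tangent vector at $x$. We use the norm $\max_x\max\{|\alpha_x|,|v_x|/N\}$. For data of norm at most one, put $u^{ab}_x=\lr{v_x,A_{ab}x}/N$ and
\[
g=f_\alpha-\frac N{P_N'(1)}\sum_{a<b}D_{ab}f_{u^{ab}}\in V .
\]
Bernstein's inequality gives $\|g\|_\infty\le C$. At the point $x$, the function $D_{ab}P_N(\lr{x,\cdot})$ has value $0$ and gradient $-P_N'(1)A_{ab}x$. By \eqref{frame} and \eqref{jets}, the values and gradients of $g$ on $X$ differ from the data by at most $C\zeta^{1/3}\le1/2$ in norm. Applying this to the successive residuals and summing, we interpolate any data exactly by an element of $V$ whose supremum is at most $C$ times the norm of the data.

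In particular, there is $g\in V$ with $\|g\|_\infty\le C\zeta^{1/3}$ such that $q=f_u-g$ satisfies $q(x)=u_x$ and $\nabla q(x)=0$ on $X$. Then $q-u_xP_N(\lr{x,\cdot})$ vanishes at $x$ together with its gradient. By \eqref{jets} and Bernstein's inequality, it is at most $C\zeta^{1/3}N^2\te(x,y)^2$ on $B(x,1/N)$. Now use \eqref{peak}.
\end{proof}

\subsection{Bounds for the Interpolant}

We can now prove the main result.

\begin{thm}\label{main}
For every $d\ge2$ there are $a>\frac{d-1}{2d}$ and $C,c>0$ such that the following holds for all finite $X\subset\Sd$ and all unimodular $(u_x)_{x\in X}$.
\begin{itemize}
\item[(i)] If $2\le W\le N$ and $\te(x,x')\ge CW^{-1}(N/W)^{-a}$ for $x\ne x'$, then there is $q\in V_{N,W}$ with $q(x)=u_x$ on $X$ and
\[
|q(y)|\le1-c\min\{1,N\te(y,X)\}^2\qquad(y\in\Sd).
\]
\item[(ii)] Let $0<r\le1$ and $Nr\ge C$. If $X\subset B_s(z_0,r)$ and $s(x,x')\ge r(Nr)^{-a}$ for $x\ne x'$, then there is $q\in H_N$ with $q(x)=u_x$ on $X$ and
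\[
|q(y)|\le1-c\min\{1,Ns(y,X)\}^2\qquad(y\in\Sd).
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose first that $R=N/W$ is at least a large constant $R_*$. Since $N\Delta\ge R^{1/2}$, Theorem~\ref{band} provides the hypothesis of Lemma~\ref{hermite} with $\zeta=CR^{-\eps}$. The lemma gives the bound on the caps $B(x,1/N)$. Elsewhere $|Tu|\le1-c$ by \eqref{peak}, and $|q-Tu|\le C\zeta^{1/3}\le c/2$.

Now let $N/W<R_*$, and take the constant in the separation to be $2\pi R_*$. The separation is then at least $2\pi R_*/N$. If $N\ge2R_*$, the first case applies to the narrower band of width $\lfloor N/R_*\rfloor$. If $N<2R_*$, then $X$ has at most one point $x$, and we take $q=\frac12u_x(P_{N-1}+P_N)(\lr{x,\cdot})$. Only finitely many $N$ occur here, so $c$ is uniform.

(ii) Argue as in the first case with $V=H_N$ and Theorem~\ref{single}, noting that $|q(-y)|=|q(y)|$.
\end{proof}

For $r=1$, part (ii) says that every $N^{-a}$-separated subset of projective space is the exact set of maximum modulus of a spherical harmonic of degree $N$, with prescribed phases. Part (i) gives recovery. It also shows that the mass of an approximate solution concentrates at the scale $1/N$, which can be much smaller than the separation.

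\begin{cor}\label{recovery}
Let $2\le W\le N$, and let the support $X$ of $\mu^\star$ satisfy the separation condition \eqref{main_sep}. Then $\mu^\star$ is the unique solution of \eqref{RP}. Moreover, every complex measure $\mu$ satisfies
\[
c\int\min\{1,N\te(y,X)\}^2\,\dx|\mu|(y)\le\|\mu\|_{\TV}-\|\mu^\star\|_{\TV}+\|\pP(\mu-\mu^\star)\|_{L^1(\sigma)} .
\]
\end{cor}

\begin{proof}
Take $q$ from Theorem~\ref{main}(i) with $u_x=\overline{c_x}/|c_x|$. Then
\[
\|\mu^\star\|_{\TV}=\int q\,\dx\mu^\star\le\int|q|\,\dx|\mu|+\|\pP(\mu-\mu^\star)\|_{L^1(\sigma)},
\]
which gives the inequality. Hence $\mu^\star$ is a solution, and every solution is supported on $X$. The unimodular vectors span $\C^X$, so $V_{N,W}$ interpolates arbitrary values on $X$. The moments therefore determine the amplitudes.
\end{proof}

\section{The Flat Limit}

Fix $o\in\Sd$ and identify its tangent space with $\R^d$. If $q_N\in\Pi_N$ and $\|q_N\|_\infty\le1$, then by Bernstein's inequality the functions $q_N(\exp_o(t/N))$ have a subsequence that converges locally uniformly on $\R^d$ with all derivatives. We use this in both directions.

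\subsection{Recovery from a Single Frequency}

The far field of time-harmonic point sources with wave number one is the restriction of their Fourier transform to the unit sphere.

\begin{cor}\label{helmholtz}
Let $R\ge C$, and let $\mu^\star$ be a complex atomic measure in the ball $\{|t|\le R\}$ of $\R^d$ whose atoms are at least $2R^{1-a}$ apart. Among all complex measures $\mu$ on $\R^d$ with $\widehat\mu=\widehat{\mu^\star}$ on $\{|\xi|=1\}$, it is the only one of minimal total variation.
\end{cor}

\begin{proof}
Let $X$ be the support. For large $N$, Theorem~\ref{main}(ii) applies to $\exp_o(X/N)$ with $r=R/N$. In the limit we obtain, for any unimodular $u$, a solution $q$ of the Helmholtz equation $\sum_j\partial_j^2q+q=0$ with $q=u$ on $X$ and $|q|<1$ elsewhere.

Average $q$ over $SO(d)$ against a nonnegative polynomial approximate identity. The averages are bounded by one and converge pointwise to $q$. Each is a finite sum of Bessel functions times spherical harmonics, and hence a superposition of the plane waves $\e^{\im\lr{\xi,t}}$ with $|\xi|=1$. By dominated convergence, $\int q\,\dx\mu=\int q\,\dx\mu^\star$ for every feasible $\mu$. We conclude as in Corollary~\ref{recovery}.
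\end{proof}

In the plane this allows about $R^{1/2+2\eps}$ sources in a disc of radius $R$, whereas the coherence bound corresponding to \eqref{coherence} allows about $R^{1/2}$.

\subsection{An Upper Bound for the Exponent}

Call $\alpha\in(0,1)$ \textit{admissible} if, for some $C$ and all $2\le W\le N$, every atomic measure with separation $CW^{-1}(N/W)^{-\alpha}$ solves \eqref{RP}. Corollary~\ref{recovery} provides an admissible $\alpha>\frac12-\frac1{2d}$.

\begin{thm}
Every admissible $\alpha$ satisfies $\alpha\le1/2$. If $\alpha$ is admissible for $d=2$, then for some $C'$ and all $\nu\ge1$ the interval $[\nu,\nu+C'\nu^{(1-2\alpha)/(2-2\alpha)}]$ contains a sum of two squares.
\end{thm}

\begin{proof}
Let $0<h\le\nu$, and suppose that $[\nu,\nu+h]$ contains no number $|k|^2$ with $k\in\Z^d$. We show that
\begin{equation}\label{gap}
\sqrt\nu\le C''(\nu/h)^{1-\alpha},
\end{equation}
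with $C''$ independent of $\nu$ and $h$. This is the second assertion. Applied to the intervals $[j+\frac13,j+\frac23]$, it also gives the first.

Suppose that \eqref{gap} fails for a large $C''$. Put $b=\sqrt{\nu+h}$ and let $N\to\infty$ with $W/N\to1-\sqrt\nu/b\asymp h/\nu$. For fixed $J$ and large $N$, the points $\exp_o(2\pi bk/N)$ with $|k|\le J$ have the admissible separation. The sum of their Dirac measures thus solves \eqref{RP}. By duality there is $q_N\in V_{N,W}$ with $\|q_N\|_\infty\le1$ that equals one at these points. A diagonal subsequence of $q_N(\exp_o(bt/N))$ converges to a bounded Lipschitz function $q$ on $\R^d$ that equals one on $2\pi\Z^d$.

Choose $\phi\in C_c^\infty(0,\infty)$ that equals one near $[\sqrt\nu,b]$ and vanishes at all $|k|$, $k\in\Z^d$. For large $N$, the kernel $\sum_\ell\phi(b\ell/N)(\dim H_\ell)P_\ell(\cos\te)$ reproduces $q_N$. It is bounded by $C_{\phi,b}N^d(1+N\te)^{-d-1}$, see \cite{NPW}. By the Mehler--Heine formula, its rescaling converges to the kernel $\Phi$ of the multiplier $\phi(|\xi|)$ on $\R^d$. Dominated convergence gives $q=\Phi*q$.

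Average the translates of $q$ over growing cubes in $2\pi\Z^d$. A subsequence converges locally uniformly to a periodic function $q^*$ with $q^*(0)=1$ and $q^*=\Phi*q^*$. The last identity makes all Fourier coefficients of $q^*$ vanish, a contradiction.
\end{proof}

For $\alpha>1/3$ the exponent $(1-2\alpha)/(2-2\alpha)$ is below the exponent $1/4$ of \cite{BC}. Whether $\alpha=1/3$ is admissible on $\St$ remains open.

\appendix

\section{Proof of Lemma~\ref{list}}\label{app_list}

Here constants may depend on $d$ and $D$. If $b<R^{-1/40}$, the volume bound $\#\F\le(CR)^{\binom{D+d}d}$ suffices. So let $b\ge R^{-1/40}$.

Put $M=\lfloor R^{1/(20D)}\rfloor$ and consider the $M$-adic subcubes of $[0,1)^d$ of generations $0,\dots,2D$. The smallest have side between $R^{-1/10}$ and $CR^{-1/10}$. For such a cube $I$, let $\|P\|_I$ be the norm of $P$ after $I$ has been rescaled to the unit cube, and put
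\[
m_I(P)=\frac1{L^d|I|}\sum_{t\in T\cap I}v_t\e^{\im P(t)} .
\]
Then $|m_I(P)|\le C$, and $m_I(P)$ is the mean of the values at the children of $I$.

Fix $P\in\F$. The maximal cubes with $|m_I(P)|<b/2$ contribute at most $b/2$ to $m_{[0,1)^d}(P)$. The cubes of the last generation that lie in none of them therefore have total volume at least $cb$. Averaging over $P$, we find a chain $I_0\supset I_1\supset\dots\supset I_{2D}$ and a family $\F'\subset\F$ with
\[
\#\F'\ge cb\,\#\F,\qquad |m_{I_j}(P)|\ge b/2\quad(P\in\F',\ 0\le j\le2D).
\]
Let $n_j$ be the largest size of a subset of $\F'$ that is $1$-separated in $\|\cdot\|_{I_j}$. Then $n_0=\#\F'$. After rescaling $I_{2D}$, the coefficients of order $i$ are at most $CR^{1-i/10}$. Fewer than $\kappa$ coefficients have order $1\le i\le9$, and the higher ones are bounded. Hence $n_{2D}\le CR^\kappa$. It remains to prove
\begin{equation}\label{step}
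n_j\le Cb^{-C}n_{j+1}.
\end{equation}

The family $\F'$ is covered by $n_{j+1}$ unit balls of $\|\cdot\|_{I_{j+1}}$. Consider the members $P=P_0+U$ of one such ball with centre $P_0$, and write $I=I_j$. We have $\|U\|_I\le CM^D\le CR^{1/20}$, and so $|\nabla U|\le CR^{3/20}$ on $I$. Thus $U$ varies by at most $CR^{-1/20}$ on each of the sets
\[
E_t=\{t'\in I:|t'-t|<1/(2L)\},\qquad t\in T\cap I .
\]
These sets are disjoint and have volume at least $cL^{-d}$. The function
\[
g=\sum_{t\in T\cap I}v_t\e^{\im P_0(t)}\frac{\mathbf 1_{E_t}}{L^d|E_t|}
\]
is bounded by $C$ and does not depend on $U$. It satisfies
\[
\Big|\frac1{|I|}\int_Ig\,\e^{\im U}\Big|\ge\frac b2-CR^{-1/20}\ge\frac b4 .
\]

We use van der Corput's estimate in the form $\big||I|^{-1}\int_I\e^{\im U}\big|\le C\|U\|_I^{-1/D}$, valid for real polynomials of degree at most $D$ \cite[Proposition~2.1]{SW}. Suppose that $U_1,\dots,U_m$ come from members of our ball and are $H$-separated in $\|\cdot\|_I$. Add the last display over these $U_i$ with suitable unimodular factors. The Cauchy--Schwarz inequality gives
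\[
(mb)^2\le C\big(m+m^2H^{-1/D}\big).
\]
For $H=C'b^{-2D}$ with $C'$ large, it follows that $m\le Cb^{-2}$. So the members of our ball are covered by $Cb^{-2}$ balls of radius $H$ in $\|\cdot\|_I$. Each of these contains at most $(CH)^{\binom{D+d}d}$ points of a $1$-separated set. This proves \eqref{step}, and $2D$ applications of \eqref{step} prove the lemma. \qed

\section{Proof of Lemma~\ref{indep}}\label{app_indep}

Here constants may depend on $d$ and $k$. Normalize so that $\max_j|v_j|=|v_1|=1$. The functions $g_j(x)=\lr{x,v_j}/|x\wedge y_j|$ are homogeneous of degree zero on $\R^{d+1}$ and bounded by one. Let $G=\sum_jg_j$, let $b$ be one of its values on $Q$, and put
\[
F(x)=\prod_{j=1}^k\Big(\frac{|x\wedge y_j|}r\Big)^{2^k}\prod_{\epsilon\in\{-1,1\}^k}\Big(b-\sum_{j=1}^k\epsilon_jg_j(x)\Big).
\]
The second product is even in each $g_j$, and has degree $2^k$ in it. Hence $F$ is a homogeneous polynomial of degree $E$.

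If $\psi(t)\in Q$ and $x=(1,rt)$, then $|x\wedge y_j|\le Cr$. One factor of the second product is at most $\osc_QG$ in modulus, and the others are at most $2k$. So $|F(1,rt)|\le C\osc_QG$ on a cube of side $\tau^3$ in $[0,1]^d$. The coefficients of $t\mapsto F(1,rt)$ are therefore at most $C\tau^{-3E}\osc_QG$. By homogeneity,
\begin{equation}\label{remez}
|F(t_0,rt)|\le C\tau^{-3E}\osc_QG\qquad(|t_0|\le1,\ |t|\le C).
\end{equation}

We now find a point at which $F$ is large. Let $x=\cos\te\,y_1+\sin\te\,e$ with $e\in S_{y_1}$ and $\te=c_1\tau r$. Since $d\ge2$, the value $g_1(x)=\lr{e,v_1}$ can be any number in $[-1,1]$. Choose it at distance at least $2^{-k-1}$ from the at most $2^k$ numbers $\pm(b-\sum_{j\ge2}\epsilon_jg_j(y_1))$. For $j\ge2$, the gradient of $g_j$ on the sphere is at most $C/s(\cdot,y_j)$, so $|g_j(x)-g_j(y_1)|\le Cc_1$.

For small $c_1$, every factor of the second product then has modulus at least $2^{-k-2}$. Also $|x\wedge y_j|\ge c\tau r$ for all $j$, so $|F(x)|\ge c\tau^E$. Since $s(x,\psi(0))\le Cr$, the point $x$ has the form required in \eqref{remez}. Hence $\osc_QG\ge c\tau^{4E}$. \qed

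\section{Proof of Lemma~\ref{beam}}\label{app_beam}

Put $T=n\sin\te$, so that $1/\rho\le T^{1/8}$. We have $|\widetilde w(e_0)-w(e_0)|\le C\rho$. By \eqref{laplace} and \eqref{darboux}, it suffices to show that $g=\widetilde w-\widetilde w(e_0)$ satisfies
\[
\Big|\int_{S_x}g(e)\big(\cos\te+\im\sin\te\lr{e,e_0}\big)^n\,\dx e\Big|\le CT^{-p-1/4}.
\]
The function $g$ vanishes at $\pm e_0$ and is Lipschitz with constant $CT^{1/8}$. Its derivatives of order $j$ are at most $C_jT^{j/4}$.

Put $\varkappa=T^{-1/2+1/(8d)}\le T^{-1/4}$. With a smooth cut-off at scale $\varkappa$, split $g$ into a part supported within $2\varkappa$ of $\pm e_0$ and a part that vanishes within $\varkappa$ of these points. The first part contributes at most $CT^{1/8}\varkappa^d=CT^{-p-1/4}$.

Integrating the second part over the slices $\lr{e,e_0}=t$ gives
\[
\int_{-1}^1G(t)(\cos\te+\im t\sin\te)^n\,\dx t ,
\]
where $G$ is smooth and supported in $\{1-t^2\ge c\varkappa^2\}$. The density of $t=\cos\varphi$ is a multiple of $(1-t^2)^{(d-3)/2}$, and $\partial_t=-(\sin\varphi)^{-1}\partial_\varphi$. Hence $|G^{(j)}|\le C_j\varkappa^{-1-2j}$. We integrate by parts $j$ times, raising the exponent $n$ each time. Since $|\cos\te+\im t\sin\te|\le1$, this gives the bound
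\[
C_j\varkappa^{-1}(T\varkappa^2)^{-j}=C_j\varkappa^{-1}T^{-j/(4d)},
\]
which is at most $CT^{-p-1/4}$ for $j=4d(d+1)$. \qed

\end{document}
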